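\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimax Dynamic Regret for Online Nonparametric Regression in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online regression with the square loss against a moving comparator. The comparator stays in a Sobolev or H\"older ball of smoothness $s$ on $[0,1]^d$, and its path length $P$ is measured in a norm of smoothness $\sigma\in[0,s]$. The two extremes cover the RKHS norm of a Mat\'ern kernel and the uniform norm. We construct one randomized forecaster that spends a polylogarithmic amortized number of operations per round and attains the minimax dynamic regret, up to logarithmic factors, for all $s$, $\sigma$ and $P$ simultaneously. It needs only an upper bound on $s$, and the guarantee holds in expectation on every fixed data sequence. Matching lower bounds show that the cost of drift has three regimes.

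For a Mat\'ern kernel of order $\nu$, the regret is $\widetilde O(T^\gamma+T^\theta P^{1-\theta})$ with $\gamma=d/(2\nu+2d)$ and $\theta=\max\{1/3,\gamma\}$. This answers a question of Rokhlin and Karapetyants (2026), and replaces their polynomial cost per round by a polylogarithmic one. The main tool is a Newton-type forecaster that adapts to block-sparse comparators while changing its weights only rarely.
\end{abstract}

\section{Introduction}

In online regression a learner observes an input $x_t$, predicts $\hat y_t$, and then suffers the loss $(\hat y_t-y_t)^2$. Against a fixed linear predictor, the Vovk--Azoury--Warmuth (VAW) forecaster has regret logarithmic in the horizon $T$ \cite{Vovk,AW}. Against a ball of smoothness $s$ on a $d$-dimensional cube, the minimax regret grows like $T^\gamma$, where
\begin{equation}\label{eq:gamma}
\gamma=\max\Bigl\{\frac d{2s+d},\,1-\frac sd\Bigr\},
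\end{equation}
up to logarithmic factors \cite{RS}. This rate is reached by chaining \cite{GG}, by aggregation of wavelet predictors \cite{LGW}, and, for $s>d/2$ and up to a factor $T^\eps$, by the kernel version KAAR of VAW \cite{GKV,ZGGR}. A round of KAAR takes order $T^2$ operations. Projections onto subspaces reduce this cost \cite{JGR}, but for kernels of finite smoothness it remains a power of $T$.

When the data are not stationary, the natural benchmark is a sequence of functions $f_{1:T}$. Its dynamic regret and its path length in a normed space $\mathcal G$ are
\[
\Reg(f_{1:T})=\sum_{t=1}^T\bigl[(\hat y_t-y_t)^2-(f_t(x_t)-y_t)^2\bigr],
\qquad
P_T^{\mathcal G}(f_{1:T})=\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|_{\mathcal G}.
\]
In a fixed finite dimension, bounded comparators of path length $P$ can be tracked at the optimal cost $T^{1/3}P^{2/3}$ \cite{BW19,BW21}. The dependence on the dimension $m$ was improved in \cite{ZZS,Switch}, and the sharp factor $m^{1/3}$ was found in \cite{Li}, by an algorithm that updates $m\times m$ matrices in every round. For unconstrained comparators, discounting yields bounds of order $\sqrt{TP}$ \cite{JC}.

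Less is known in infinite dimension. Restarted kernel forecasters were analyzed in \cite{RGS,BHW}, and random features give expected regret $\widetilde O(\sqrt T+T^{2/3}P^{1/3})$ \cite{Rokhlin}. Our starting point is the work of Rokhlin and Karapetyants \cite{RK}, who run discounted VAW on approximating subspaces. For a Mat\'ern kernel of order $\nu$, with $P$ measured in the RKHS norm, they obtain
\begin{equation}\label{eq:RK}
\widetilde O\Bigl(T^{\frac d{\nu+d}}+T^{\frac{\nu+d}{2\nu+d}}P^{\frac\nu{2\nu+d}}\Bigr)
\end{equation}
with $\widetilde O(T^{2d/(\nu+d)})$ operations per round. They ask whether \eqref{eq:RK} can be improved, and they leave the computational efficiency of their Mat\'ern scheme for further study.

We show that the optimal dynamic regret can be attained in little more time than it takes to read the data. Let the comparators have smoothness $s$, and let their path length be measured in a norm of smoothness $\sigma\le s$. We prove that the minimax regret is $T^\gamma+T^\theta P^{1-\theta}$ up to logarithmic factors, where
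\begin{equation}\label{eq:theta}
\theta=\begin{cases}
\dfrac13,&\sigma\ge d,\\[2mm]
\dfrac{d+s-\sigma}{d+3s-\sigma},&\sigma\le d\le s+\sigma,\\[3mm]
\dfrac{d-\sigma}{d+s-\sigma},&s+\sigma\le d,
\end{cases}
\end{equation}
and that a single forecaster with total running time $\widetilde O(T)$ attains all these rates. For $\sigma\ge d$, tracking a function thus costs no more than tracking one real number, apart from the static term. We know of no earlier forecaster that achieves the optimal dynamic regret over such classes in nearly linear time.

There are two obstacles. First, the coarse components of $f_t$ must be relearned much more often than the fine ones, so restarting a static learner wastes information. For arbitrary inputs these components are correlated, and joint learning leads to dense matrices of polynomial size. Second, the drift may be concentrated at unknown times, and then forecasters that are linear in the labels are suboptimal even for scalar comparators \cite{BW19}. We address both obstacles with a Newton-type method whose weights stay frozen over long windows. Inside a window, a random sketch of logarithmic dimension corrects the prediction, and it deliberately overcorrects. A window that must be closed because the frozen weights have become inaccurate therefore earns negative regret. This gain pays for making later updates rarer.

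Several ingredients are known. The quadratic potential is that of the online Newton step \cite{HAK}. Online sampling of rows by leverage scores is due to \cite{CMP} and was used for kernel learning in \cite{CLV}. Estimating such scores by random projections goes back to \cite{SS}; see \cite{JPW} for its use in incremental least squares. Negative regret from increasing step sizes appears in \cite{BEL,ALNS}, and negative regret pays for restarts in \cite{Li}. Expanding a moving comparator in a temporal dictionary follows \cite{ZCP}, and our space--time dictionary has the shape of a sparse grid \cite{BG}. Splitting cubes according to their mass is an idea of Birman and Solomyak \cite{BS}.

Section~2 develops the finite-dimensional forecaster (Theorem~\ref{thm:lazy}). Section~3 turns it into a tracking method for any system of sparse multilevel features (Theorem~\ref{thm:reduction}). Section~4 contains the main result (Theorem~\ref{thm:main}) and the matching lower bound (Theorem~\ref{thm:lower}). Section~5 treats isotropic and tensor-product Mat\'ern kernels.

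Throughout, $|y_t|\le1$, and the data sequence is arbitrary but fixed before the learner draws its random numbers. The comparator may depend on the whole sequence. All upper bounds remain valid if the stream stops before the announced horizon. We count exact arithmetic operations, evaluations of elementary functions, draws of uniform or Gaussian variables, and dictionary accesses.

\section{A lazy Newton forecaster in the finite-dimensional case}

Fix positive integers $n,M,k$ and put $L=\log_2(4nM)$. The coordinates of a Euclidean space are divided into blocks $0,1,\dots,M$, and $v_i$ denotes the part of a vector $v$ in block $i$. Block $0$ has at most $M$ coordinates. The other blocks may be empty or arbitrarily large. The learner receives at most $n$ feature vectors $z_t$, each with at most $k$ nonzero entries, such that
\begin{equation}\label{eq:features}
\|z_{t,0}\|\le1,\qquad \sum_{i\ge1}\|z_{t,i}\|^2\le\frac1M,\qquad
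\sum_t\|z_{t,i}\|^2\le1\quad(i\ge1).
\end{equation}
We write $\Reg(u)$ for the regret against the predictions $\langle u,z_t\rangle$, and put $U=\sum_{i\ge1}\|u_i\|$ and $\|v\|_A^2=v^\top Av$. All constants in this section are absolute.

\subsection{The algorithm}

Let $b=\lceil25L\rceil$ and $H=\lceil C_1ML\rceil$, where $C_1\ge4$ is fixed below. The algorithm runs in \emph{phases} $j=0,1,\dots$. Phase $j$ uses the thresholds
\[
\delta=64\cdot4^j,\qquad \lambda=\sqrt{2H\delta/M}\ge\sqrt{8\delta}.
\]
It starts with weights $w=0$, scales $q_0=\dots=q_M=1$, and a matrix $B$ with no rows. At all times $\Sigma$ is the diagonal matrix equal to $q_i$ on block $i$, and
\[
A=\Sigma^{-1}+B^\top B.
\]
A phase is divided into \emph{windows}. At the start of a window, set $g=0$ and draw a matrix $S$ with $b$ independent rows of law $\mathcal N(0,A^{-1}/b)$. Round $t$ proceeds as follows.

\begin{enumerate}
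\item Compute
\[
p_t=\langle w,z_t\rangle,\qquad \kappa_t=\frac{3}{\max\{3,|p_t|\}},\qquad
a_t=\kappa_tz_t,\qquad c_t=3\langle Sa_t,Sg\rangle .
\]
If $\kappa_t=1$, predict $p_t+c_t$ clipped to $[-1,1]$. Otherwise predict $0$.

\item Observe $y_t$, put $r_t=\kappa_t(y_t-p_t)$, and add $r_ta_t$ to $g$. Let
\[
\omega_t=\max\Bigl\{\frac1n,\sum_{i\ge1}\|z_{t,i}\|^2\Bigr\},\qquad
\pi_t=\min\bigl\{1,\max\{\omega_t,\|Sa_t\|^2\}\bigr\}.
\]
Draw $\xi_t\in\{0,1\}$ with mean $\pi_t$. If $\xi_t=1$, append the row $a_t^\top/\sqrt{\pi_t}$ to $B$.

\item Call the window \emph{full} if $\|Sg\|^2\ge\delta$. Close the window if it is full or if $\xi_t=1$. On closing, add $A^{-1}g$ to $w$, and then double every $q_i$, $i\ge1$, for which $\|w_i\|>\lambda q_i$.

\item The phase is \emph{completed} once it has had $H$ full windows or $\sum_{i\ge1}(q_i-1)\ge M$. The next round then begins a new phase.
\end{enumerate}

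In the analysis, the last window is closed when the stream ends. The residual $r_t$ does not involve the correction $c_t$. This keeps the vectors that are sketched independent of the sketch.

\subsection{Regret and running time}

\begin{lemma}\label{lem:event}
There are a constant $C_0$, independent of $C_1$, and an event $\Omega$ of probability at least $1-1/n$ on which the following statements hold.
\begin{enumerate}
\item[(i)] In every window, with $A$ taken at its start, all vectors $v=a_t$ and all successive values $v=g$ satisfy $\frac12\|v\|_{A^{-1}}^2\le\|Sv\|^2\le2\|v\|_{A^{-1}}^2$.
\item[(ii)] In every phase, $\sum_t\pi_t\le C_0ML$ and $\sum_t\xi_t\le C_0ML$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the past at the start of a window. The at most $2n$ vectors $a_t$ and $g$ that would arise if the window never closed are then fixed. For each of them, $\|Sv\|^2$ has the law of $\|v\|_{A^{-1}}^2\chi_b^2/b$. Chernoff's bound gives $\mathbb P(\chi_b^2/b\notin[1/2,2])\le2e^{-b/11}$. Hence (i) fails with probability at most $4n^2e^{-b/11}\le1/(16n)$.

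If adapted variables $X_t\in[0,1]$ have conditional means $\mu_t$, then $\exp\sum(X_t-2\mu_t)$ and $\exp\sum(\mu_t/2-X_t)$ are supermartingales. Markov's inequality shows that, outside an event of probability $(M+2n^2)e^{-3L}\le1/(2n)$, every block $i\ge1$ and every time interval $I$ satisfy
\begin{equation}\label{eq:conc}
\sum_t\frac{\xi_t\|z_{t,i}\|^2}{\pi_t}\le4L,\qquad
\sum_{t\in I}\xi_t\le2\sum_{t\in I}\pi_t+3L,\qquad
\sum_{t\in I'}\pi_t\le2\sum_{t\in I'}\xi_t+6L,
\end{equation}
where $I'=\{t\in I:\pi_t>\omega_t\}$. The first inequality uses \eqref{eq:features} and $\pi_t\ge\omega_t\ge\|z_{t,i}\|^2$. Let $\Omega$ be the event on which (i) and \eqref{eq:conc} hold.

Let $I$ be a phase, and consider $\Gamma=\ln\det(\Sigma A)=\ln\det(\mathrm{Id}+B\Sigma B^\top)$. It starts at zero and does not decrease when a scale doubles. Appending a row adds $\ln(1+\|a_t\|_{A^{-1}}^2/\pi_t)$ to it. For $t\in I'$ this is at least $\ln(3/2)$, because $\pi_t\le\|Sa_t\|^2\le2\|a_t\|_{A^{-1}}^2$.

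Just after the last row is appended, $\sum_{i\ge1}q_i<2M$. Let $B_i$ consist of the columns of $B$ in block $i$. The matrix $B_0$ has rank at most $M$, and $\|B_0\|_F^2\le n^2$ since $\pi_t\ge1/n$. Therefore, at that moment,
\[
\Gamma\le\ln\det(\mathrm{Id}+B_0B_0^\top)+\sum_{i\ge1}q_i\|B_i\|_F^2
\le M\ln(1+n^2)+8ML.
\]
Thus $\sum_{t\in I'}\xi_t=O(ML)$. Also $\sum_{t\in I\setminus I'}\pi_t\le\sum_t\omega_t\le2M$. Now (ii) follows from the last two inequalities in \eqref{eq:conc}.
\end{proof}

Fix a comparator $u$. With $w$ the weight vector used in round $t$, put
\[
e_t=\langle u-w,a_t\rangle,\qquad Z_t=e_t^2\Bigl(\frac{\xi_t}{\pi_t}-1\Bigr).
\]

\begin{lemma}\label{lem:phase}
On $\Omega$, there are at most $L$ phases, and the regret in each phase is at most
\[
\|u_0\|^2+2\lambda LU+76C_0ML\delta-H\delta\,\mathbf 1\{\text{the phase is completed}\}+\sum_tZ_t,
\]
where the sum is over the rounds of that phase.
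\end{lemma}

\begin{proof}
\emph{Size of an update.} In each round $q_i\le M$, so $\|a_t\|_{A^{-1}}^2\le\|z_t\|_\Sigma^2\le2$. Together with Lemma~\ref{lem:event}(i) and the definitions of $\pi_t$ and $\kappa_t$, this gives
\begin{equation}\label{eq:small}
\|Sa_t\|^2\le4\pi_t\le4,\qquad |r_t|\le4.
\end{equation}
Consider a window that starts with $(w,A)$ and ends with the vector $g$. Let $A^+$ be the matrix after step 2 of its last round, and let $w^+=w+(A^+)^{-1}g$. The window was not full before its last round, so $\|Sg\|\le\sqrt\delta+8\le2\sqrt\delta$. Since $A^+\succeq A$,
\begin{equation}\label{eq:move}
\|w^+-w\|_{A^+}^2\le\|g\|_{A^{-1}}^2\le2\|Sg\|^2\le8\delta\le\lambda^2.
\end{equation}
In particular, $\|w_i^+-w_i\|\le\lambda\sqrt{q_i}\le\lambda q_i$. By induction, $\|w_i\|\le\lambda q_i$ for $i\ge1$ after every closing. Moreover, whenever $q_i$ is doubled from the value $q$, the updated weights satisfy
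\begin{equation}\label{eq:double}
\lambda q<\|w_i\|\le2\lambda q.
\end{equation}

\emph{One window.} We have $(\hat y_t-y_t)^2\le(r_t-c_t)^2+c_t^2$. For $\kappa_t=1$ this follows from clipping. For $\kappa_t<1$ we have $|r_t|\ge2$, so the right side is at least $r_t^2/2\ge2$, while the left side is at most $1$. The loss of the comparator is at least $\kappa_t^2(y_t-\langle u,z_t\rangle)^2=(r_t-e_t)^2$. Hence the regret in round $t$ is at most
\[
(2r_te_t-e_t^2)+(2c_t^2-2r_tc_t).
\]
We sum the two brackets over the window. For the first, use
\[
\sum_t2r_te_t=2\langle g,u-w\rangle=\|u-w\|_{A^+}^2-\|u-w^+\|_{A^+}^2+\|w^+-w\|_{A^+}^2
\]
and $\|u-w\|_{A^+}^2=\|u-w\|_A^2+\sum_t\xi_te_t^2/\pi_t$. For the second, expanding $\|Sg\|^2$ gives
\[
\sum_t2r_tc_t=3\|Sg\|^2-3\sum_tr_t^2\|Sa_t\|^2,
\]
and $c_t^2\le9\delta\|Sa_t\|^2$. By \eqref{eq:small}, \eqref{eq:move} and $\delta\ge48$, the regret in the window is at most
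\begin{equation}\label{eq:window}
\|u-w\|_A^2-\|u-w^+\|_{A^+}^2-\|Sg\|^2+76\delta\sum_t\pi_t+\sum_tZ_t.
\end{equation}

\emph{One phase.} Doubling $q_i$ from $q$ lowers $\|u-w\|_A^2$ by $\|u_i-w_i\|^2/(2q)$. Let $\bar w$ and $\bar q_i$ be the values at the end of the phase. Since $A\succeq\Sigma^{-1}$, the first two terms of \eqref{eq:window} sum to at most
\[
\|u_0\|^2+\sum_{i\ge1}\Bigl(\|u_i\|^2-\sum_{\text{doublings of }q_i}\frac{\|u_i-w_i\|^2}{2q}-\frac{\|u_i-\bar w_i\|^2}{\bar q_i}\Bigr).
\]
Here $q$ runs over $1,2,\dots,\bar q_i/2$, so the weights $1/(2q)$ and $1/\bar q_i$ add up to one. The terms $\|u_i\|^2$ therefore cancel. By \eqref{eq:double}, what remains of a doubling is
\[
\frac{2\langle u_i,w_i\rangle-\|w_i\|^2}{2q}\le2\lambda\|u_i\|-\frac{\lambda^2q}2,
\]
and what remains of the last term is at most $2\lambda\|u_i\|$. As $\bar q_i\le2M$, block $i$ contributes at most $2\lambda L\|u_i\|-\lambda^2(\bar q_i-1)/2$.

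If the phase is completed, then either $\frac12\lambda^2\sum_{i\ge1}(\bar q_i-1)\ge H\delta$, or the terms $\|Sg\|^2$ of its full windows add up to at least $H\delta$. The regret bound now follows from Lemma~\ref{lem:event}(ii).

\emph{Number of phases.} Suppose $\delta>64n^2$. By \eqref{eq:small}, the final values of $\|Sg\|$ in all windows of the phase add up to at most $8n<\sqrt\delta$. Thus no window is full. As long as all scales equal one, \eqref{eq:move} gives $\|w\|\le8\sqrt2\,n<\lambda$, so no scale is doubled. Such a phase is never completed, and there are at most $\log_2n+2\le L$ phases.
\end{proof}

\begin{theorem}\label{thm:lazy}
Under \eqref{eq:features}, there is a forecaster with predictions in $[-1,1]$ that uses $O(k^2L^5(n+M^3))$ operations in total and satisfies, for every $u$,
\[
\E\Reg(u)\le C\Bigl(LM+L\|u_0\|^2+\frac{L^2}M\Bigl(\sum_{i\ge1}\|u_i\|\Bigr)^2\Bigr).
\]
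\end{theorem}

\begin{proof}
\emph{Regret.} Take $C_1=\max\{4,816C_0\}$, and let $\delta_*$ be the threshold of the last phase. The thresholds of all phases sum to at most $4\delta_*/3$. Those of the completed phases sum to at least $\delta_*/4-16$. Put $Z=\sum_tZ_t$. On $\Omega$, Lemma~\ref{lem:phase} gives
\begin{align*}
\Reg(u)&\le L\|u_0\|^2+4LU\sqrt{2H\delta_*/M}-\frac{H\delta_*}8+16H+Z\\
&\le L\|u_0\|^2+\frac{64L^2U^2}M+16H+Z.
\end{align*}
The learner's total loss is at most $4n$. We may assume that the comparator's is too, since otherwise the regret is negative. From $e_t=r_t-\kappa_t(y_t-\langle u,z_t\rangle)$ we then get $\sum_te_t^2\le40n$. The $Z_t$ are thus bounded martingale differences, $\E Z=0$, and $Z\ge-40n$. Outside $\Omega$ we have $\Reg(u)\le4n\le Z+44n$. Taking expectations proves the regret bound.

\emph{Running time.} We store $w$, $g$ and the rows of $B$ as sparse vectors, and maintain $Sg$, the numbers $\|w_i\|^2$, and the matrix $G=(\mathrm{Id}+B\Sigma B^\top)^{-1}$. On $\Omega$, the number of rows of $B$ is at most $N=\lceil C_0ML\rceil$. Call $O(Nk+N^2)$ operations a \emph{matrix step}.

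By block inversion, inserting or deleting a row takes one matrix step. To double $q_i$, delete the rows that meet block $i$, change $q_i$, and reinsert them. A row meets at most $k$ blocks, and a scale doubles at most $L$ times. Maintaining $G$ therefore takes $O(NkL)$ matrix steps per phase.

The identity $A^{-1}=\Sigma-\Sigma B^\top GB\Sigma$ gives $A^{-1}g$ in one matrix step, plus time proportional to the size of the support of $g$. It also shows that
\[
\zeta-\Sigma B^\top G(B\zeta+\zeta')\sim\mathcal N(0,A^{-1})
\]
for independent $\zeta\sim\mathcal N(0,\Sigma)$ and $\zeta'\sim\mathcal N(0,\mathrm{Id})$. This is Matheron's rule for Gaussian conditioning. We draw each coordinate of $\zeta$ only when it is first needed. A row of $S$ is then prepared in one matrix step, and $Sa_t$ costs $O(bk)$.

A phase has at most $N+H+1=O(ML)$ windows, so it needs $O(kML^2)$ matrix steps. Over at most $L$ phases, the total cost is $O(nkL+k^2M^3L^5)$. To make this bound unconditional, stop updating and predict zero as soon as it would be exceeded. This changes the predictions only outside $\Omega$, where we used nothing about them except $\Reg(u)\le4n$.
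\end{proof}

\section{A general reduction via multilevel features}

\subsection{Moving comparators as block-sparse vectors}

Let $\psi_i:X\to\mathbb R^{m_i}$, $0\le i<h$, be feature maps such that $\psi_i(x)$ has norm at most one and at most $k$ nonzero entries. We compete with the predictions $\sum_i\langle v_{t,i},\psi_i(x_t)\rangle$, where the coefficients $v_{t,i}$ vary in time. Put $\Phi(v)=\|v\|v$ and
\begin{gather*}
R_i=\max_t\|v_{t,i}\|,\qquad P_i=\sum_t\|v_{t+1,i}-v_{t,i}\|,\\
E_i=\|\Phi(v_{1,i})\|+\sum_t\|\Phi(v_{t+1,i})-\Phi(v_{t,i})\|.
\end{gather*}
None of these quantities increases when we pass to a subsequence of rounds. We shall use the inequalities
\begin{equation}\label{eq:Phi}
\tfrac12\|v-w\|^2\le\|\Phi(v)-\Phi(w)\|\le(\|v\|+\|w\|)\|v-w\|.
\end{equation}
They follow from the identity
\[
2(\Phi(v)-\Phi(w))=(\|v\|+\|w\|)(v-w)+(\|v\|-\|w\|)(v+w).
\]
For the upper bound, take norms. For the lower bound, take the inner product with $v-w$, to which the last term contributes a nonnegative amount.

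\begin{theorem}\label{thm:reduction}
Let $n$ and $M$ be powers of two with $M^3\le n$. There is a forecaster for at most $n$ rounds, with predictions in $[-1,1]$, such that for all coefficient sequences
\begin{equation}\label{eq:reduction}
\E\Reg\le C(h\ln2n)^c\Bigl[M+\sum_{i:\,m_i\le M}\Bigl(\frac{MR_i^2}{m_i}+\frac{nm_iP_i^2}{M^2}\Bigr)+\frac nM\sum_{i:\,m_i>M}E_i\Bigr].
\end{equation}
Besides evaluating the features, it uses at most $Ck^2(h\ln2n)^cn$ operations. The constants $C,c$ are absolute.
\end{theorem}

\begin{proof}
Call level $i$ \emph{coarse} if $m_i\le M$, and \emph{fine} otherwise. Let $K_i$ be the largest power of two not exceeding $\max\{1,M/m_i\}$. Divide $\{1,\dots,n\}$ into $K_i$ \emph{base intervals} of length $\ell_i=n/K_i\ge M$. Put $L_n=\log_2(2n)$.

For each $i$ and each dyadic interval $I$ of length at most $\ell_i$, introduce the features $\mathbf 1\{t\in I\}\psi_i(x_t)$. If $i$ is coarse and $I$ is a base interval, place them in block $0$ and multiply them by $h^{-1/2}$. Group all other features by their level and by the base interval containing $I$, and multiply them by $(h^2L_n\ell_i)^{-1/2}$.

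Block $0$ has at most $hM$ coordinates, and there are at most $hM$ other blocks. A round belongs to $L_n$ dyadic intervals. Hence \eqref{eq:features} holds with $hM$ in place of $M$, and each feature vector has at most $khL_n$ nonzero entries. We run the forecaster of Theorem~\ref{thm:lazy}. Its cost is as claimed because $M^3\le n$.

It remains to represent the comparator. If the stream is shorter than $n$, extend the coefficient sequences by their last values. At level $i$, give a base interval $I$ the coefficient $v_{\min I,i}$. Give a shorter interval $I$ with parent $\widehat I$ the coefficient $v_{\min I,i}-v_{\min\widehat I,i}$. The coefficients of the intervals containing $t$ add up to $v_{t,i}$. After division by the scaling factors they form a fixed vector $u$ that reproduces the comparator's predictions.

For each interval length below $\ell_i$, the nonzero coefficients are increments over disjoint ranges of time. Their norms sum to at most $P_i$. By \eqref{eq:Phi}, their squared norms sum to at most $2E_i$. At a fine level the only base coefficient has squared norm at most $E_i$. Consequently,
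\[
\|u_0\|^2\le hM\sum_{\text{coarse}}\frac{R_i^2}{m_i},\qquad
U\le hL_n^{3/2}\sum_{\text{coarse}}\sqrt{\ell_i}\,P_i+hL_n\sum_{\text{fine}}\sqrt{2nE_i}.
\]
At coarse levels $\ell_i\le2nm_i/M$. Theorem~\ref{thm:lazy} and the Cauchy--Schwarz inequality give \eqref{eq:reduction}.
\end{proof}

\subsection{Aggregation over time intervals}

From now on $T\ge2$ is a power of two; otherwise we round the horizon up. Suppose that each dyadic interval $I\subset\{1,\dots,T\}$ carries between one and $N_e$ experts, which start at the beginning of $I$ and predict in $[-1,1]$. We combine them as in partition tree weighting \cite{PTW}. The forecaster $\mathcal B_I$ is the exponentially weighted average, with learning rate $1/8$, of the experts on $I$ and, if $|I|>1$, one extra expert. The extra expert follows $\mathcal B_{I'}$ on each half $I'$ of $I$. Let $\mathcal B$ be the forecaster of the whole horizon.

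\begin{lemma}\label{lem:aggregation}
Let $P_T^{\mathcal G}(f_{1:T})\le P$, and let $K\in[1,T]$ be real. There is a partition into $O(K\ln T)$ dyadic intervals, each of length at most $T/K$ and with internal path length at most $P/K$. For any choice of one expert on each of these intervals, the loss of $\mathcal B$ exceeds their total loss by at most $O(K\ln T\ln(N_e+1))$.
\end{lemma}

\begin{proof}
Starting from the whole horizon, bisect every interval that violates one of the two requirements. At each depth, at most $K$ intervals violate each requirement. This gives the partition. The square loss on $[-1,1]$ is $1/8$-exp-concave, so each $\mathcal B_I$ has regret at most $8\ln(N_e+1)$ against each of its experts \cite[Section~3.3]{CBL}. Sum this bound over the nodes of the bisection tree.
\end{proof}

\section{Sobolev and H\"older classes}

Let $X=[0,1]^d$. A \emph{space of smoothness $\rho$} is either a Sobolev--Slobodetskii space $W_p^\rho(X)$ with $2\le p<\infty$ and $\rho>d/p$, or a H\"older space $C^\rho(X)$ with $\rho\ge0$, for which we put $p=\infty$. All these spaces embed continuously in $C^0(X)$.

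Fix an integer $r\ge1$. Let $\mathcal F$ and $\mathcal G$ be spaces of smoothness $s>0$ and $\sigma$, where $0\le\sigma\le s\le r$. Their exponents $p$ may differ. The comparators satisfy
\begin{equation}\label{eq:class}
\max_t\|f_t\|_{\mathcal F}\le R,\qquad P_T^{\mathcal G}(f_{1:T})\le P.
\end{equation}
Constants may now depend on $d,r,\mathcal F,\mathcal G$ and $R$. The symbol $\lesssim$ hides a factor $C(\ln2T)^c$ with an absolute exponent $c$.

\subsection{The forecaster}

Theorem~\ref{thm:reduction} can afford about $n^{1/3}$ coarse coefficients in $n$ rounds. Rough classes require more than this, so we divide the domain among independent copies.

A dyadic cube of level $j$ has side $2^{-j}$. Boundaries are assigned so that the cubes of each level partition $X$. Put $J=(\log_2T)^2$. For a cube $Q$, let $\varphi_Q(x)\in\mathbb R^{r^d}$ list the monomials of degree less than $r$ in each variable, in the coordinates that map $Q$ to the unit cube. We multiply this vector by $r^{-d/2}$ and set it to zero outside $Q$.

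For $Q$ of level $j\le J$ and $0\le i\le J-j$, let $\psi_i^Q$ concatenate the maps $\varphi_{Q'}$ over the subcubes $Q'\subset Q$ of level $j+i$. These features satisfy the assumptions of Section~3, with $m_i=r^d2^{id}$ and $k=r^d$.

\medskip
\noindent\emph{Algorithm summary.} On a dyadic time interval of length $\tau$, create one expert for each pair $(N_0,M)$, where $N_0$ is a power of $2^d$, $M$ is a power of two, and $N_0M^3\le\tau$. The expert puts $n=\tau/N_0$ and works as follows.
\begin{enumerate}
\item Partition $X$ into $N_0$ equal dyadic cubes. On each cube $Q$, start a copy of the forecaster of Theorem~\ref{thm:reduction}, with parameters $n,M$ and features $(\psi_i^Q)_i$.
\item Pass each round to the copy whose cube contains $x_t$, and use its prediction.
\item When a copy has served $n$ rounds, replace it by fresh copies on the $2^d$ children of its cube. If the cube has level $J$, start a fresh copy on the same cube instead.
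\end{enumerate}
The final forecaster is the aggregate $\mathcal B$ of all these experts.

\medskip
An expert makes at most $\tau/n=N_0$ replacements, so it starts at most $(1+2^d)N_0$ copies. The cubes, and the rounds served by each copy, are determined by the inputs alone. In particular, every copy faces a fixed data sequence.

\subsection{The upper bound}

Let $e_Q(f)$ be the uniform distance on $Q$ from $f$ to the polynomials of degree less than $r$ in each variable. In any space of smoothness $\rho\le r$,
\begin{equation}\label{eq:BH}
\bigl\|(e_Q(f))_{Q\text{ of level }j}\bigr\|_{\ell_p}\le C2^{-j(\rho-d/p)}\|f\|.
\end{equation}
For $p=\infty$ this is Taylor's theorem. For $p<\infty$, the Bramble--Hilbert lemma (see \cite{DS} for fractional orders), the Sobolev embedding and scaling give $e_Q(f)\le C2^{-j(\rho-d/p)}|f|_{W_p^\rho(Q)}$. The $p$th powers of these seminorms sum to at most $|f|_{W_p^\rho(X)}^p$.

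Let $\Pi_Q$ be tensor-product Lagrange interpolation at a fixed grid of $r^d$ interior nodes, rescaled to $Q$. If $Q$ has parent $\widehat Q$, let $\Delta_Qf$ be the coefficient vector of $(\Pi_Qf-\Pi_{\widehat Q}f)|_Q$ with respect to $\varphi_Q$. Interpolation is uniformly bounded and reproduces polynomials, so
\begin{equation}\label{eq:interp}
\sup_Q|f-\Pi_Qf|\le Ce_Q(f),\qquad \|\Delta_Qf\|\le Ce_{\widehat Q}(f).
\end{equation}
Fix an expert. For $i\ge1$, let $D_if$ concatenate the vectors $\Delta_{Q'}f$ over all cubes $Q'$ that occur in the feature map $\psi_i^Q$ of one of its copies.

\begin{lemma}\label{lem:details}
Let $i\ge1$ and $m=N_02^{id}$. The vector $D_if$ has at most $Cm$ entries, and the following statements hold.
\begin{enumerate}
\item[(i)] In a space of smoothness $\rho\le r$, the restriction of $D_if$ to any set of at most $N\ge1$ entries has Euclidean norm at most $C\min\{m,N\}^{1/2-\rho/d}\|f\|$.
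\item[(ii)] If $\|f\|_{\mathcal F}\le R$ and $0<\eps\le1$, at most $C\eps^{-d/s}$ entries of $D_if$ exceed $\eps$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
The number of entries is $O(m)$ because there are $O(N_0)$ copies. Only cubes of level $J$ can carry more than one copy, and they have no features with $i\ge1$. Thus the cubes $Q'$ in $D_if$ are distinct, and each has volume at most $1/m$. Combining \eqref{eq:BH} and \eqref{eq:interp} over their levels gives
\[
\|D_if\|_{\ell_p}\le Cm^{1/p-\rho/d}\|f\|.
\]
Here we sum a geometric series if $p<\infty$, and take a maximum if $p=\infty$.

By H\"older's inequality, the norm in (i) is at most $C\min\{m,N\}^{1/2-1/p}\|D_if\|_{\ell_p}$. Since $1/p-\rho/d\le0$, this proves (i).

Statement (ii) is immediate if $m\le C'\eps^{-d/s}$. Otherwise, for $p<\infty$, the number of large entries is at most $Cm^{1-sp/d}\eps^{-p}\le C\eps^{-d/s}$. For $p=\infty$ there are none, provided that $C'$ is large enough.
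\end{proof}

\begin{lemma}\label{lem:interval}
Consider a dyadic time interval of length $\tau$ on which $\|f_t\|_{\mathcal F}\le R$ and the path length in $\mathcal G$ is at most $V\le1$. Let $0<\eps\le1$, $1\le N\le N_\eps:=\eps^{-d/s}$, and $\bar\sigma=\min\{\sigma,d\}$. Then some expert on this interval satisfies
\begin{equation}\label{eq:interval}
\E\Reg\lesssim N+\tau\Bigl[\eps+V^2N^{-2\bar\sigma/d}
+\frac1N\max_{x\in\{N,N_\eps\}}\bigl(x^{1-2s/d}+Vx^{1-(s+\sigma)/d}\bigr)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Put $M_*=\min\{N,\sqrt{\tau/N}\}$. If $M_*<2r^d$, then either $N$ is bounded or $N$ is at least a constant multiple of $\tau$. In both cases the trivial bound $\Reg\le4\tau$ suffices. Otherwise, round $M_*$ down to a power of two $M$, and round $N/M_*$ down to a power $N_0$ of $2^d$. Then
\[
N_0M^3\le NM_*^2\le\tau,\qquad N/C\le N_0M\le N,\qquad M\ge r^d.
\]
We use the expert $(N_0,M)$. In each of its copies the level $i=0$ is coarse.

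For the copy on $Q$, let $v_{t,0}^Q$ be the coefficient vector of $\Pi_Qf_t$. For $i\ge1$, obtain $v_{t,i}^Q$ from the vectors $\Delta_{Q'}f_t$ by applying the soft threshold $a\mapsto\operatorname{sign}(a)(|a|-\eps)_+$ to every entry. Without thresholding, the expansion telescopes to the interpolant of level $J$. By \eqref{eq:BH} and \eqref{eq:interp}, the thresholded expansion differs from $f_t$ on $Q$ by at most
\[
CJ\eps+C2^{-J(s-d/p)}\le C(J\eps+1/T).
\]
Since $f_t$ is bounded, replacing it by this expansion changes the total loss by $\lesssim\tau\eps+1$.

We now sum \eqref{eq:reduction} over the copies. We may evaluate their quantities $R_i^Q,P_i^Q,E_i^Q$ along the whole time interval, since this only increases them. Every coefficient is bounded by a constant, so $(R_i^Q)^2\le Cm_i$. The terms $M$ and $M(R_i^Q)^2/m_i$ therefore contribute $\lesssim N_0M\le N$. Three groups of terms remain.

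\emph{The level $i=0$.} Since $\mathcal G$ embeds in $C^0(X)$, we have $P_0^Q\le CV$. The contribution is at most
\[
CN_0nV^2/M^2\le C(\tau V^2N^{-2}+N).
\]

\emph{A coarse level $i\ge1$.} Here $m=N_02^{id}\le N$. Soft thresholding is a contraction in each entry. Minkowski's inequality and Lemma~\ref{lem:details}(i) give
\[
\Bigl(\sum_Q(P_i^Q)^2\Bigr)^{1/2}\le\sum_t\|D_i(f_{t+1}-f_t)\|\le CVm^{1/2-\sigma/d}.
\]
As $nm_i/M^2\le C\tau m/N^2$, the contribution is at most
\[
C\tau V^2m^{2-2\sigma/d}N^{-2}\le C\tau V^2N^{-2\bar\sigma/d}.
\]

\emph{A fine level.} Now $m\ge N/C$. Let $v_t$ concatenate the vectors $v_{t,i}^Q$ over all copies, and put $x=\min\{m,N_\eps\}$. By Lemma~\ref{lem:details}(ii), both $v_t$ and $v_{t+1}-v_t$ have at most $CN_\eps$ nonzero entries. In absolute value, these entries are dominated by those of $D_if_t$ and $D_i(f_{t+1}-f_t)$, respectively. Lemma~\ref{lem:details}(i) yields
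\[
\|v_t\|\le Cx^{1/2-s/d},\qquad
\|v_{t+1}-v_t\|\le Cx^{1/2-\sigma/d}\|f_{t+1}-f_t\|_{\mathcal G}.
\]
By \eqref{eq:Phi} and the Cauchy--Schwarz inequality over the copies,
\[
\sum_QE_i^Q\le\max_t\|v_t\|^2+\sum_t(\|v_t\|+\|v_{t+1}\|)\|v_{t+1}-v_t\|
\le C\bigl(x^{1-2s/d}+Vx^{1-(s+\sigma)/d}\bigr).
\]
We have $N/C\le x\le N_\eps$, and each power of $x$ is monotone. Since $n/M\le C\tau/N$, this level is covered by the last term in \eqref{eq:interval}.

There are at most $J+1$ levels, which completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
The forecaster $\mathcal B$ depends only on $d,r,T$ and uses at most $C_{d,r}T(\ln2T)^c$ operations. For all spaces $\mathcal F,\mathcal G$ as above, every data sequence, and every comparator sequence satisfying \eqref{eq:class},
\[
\E\Reg(f_{1:T})\le C(\ln2T)^c\bigl(T^\gamma+T^\theta P^{1-\theta}\bigr).
\]
Here $\gamma$ and $\theta$ are given by \eqref{eq:gamma} and \eqref{eq:theta}, the exponent $c$ is absolute, and $C$ depends only on $d,r,\mathcal F,\mathcal G,R$.
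\end{theorem}

\begin{proof}
An expert on an interval of length $\tau$ starts $O(N_0)$ copies, each costing $\lesssim n=\tau/N_0$ by Theorem~\ref{thm:reduction}. Locating the active cube and evaluating its features costs $\lesssim1$ per round. Each interval carries $O(\ln^2T)$ experts, and the lengths of all dyadic intervals sum to $T\log_2(2T)$. This proves the bound on the running time.

For the regret, put
\begin{equation}\label{eq:ab}
\mu=(d-\sigma)_+,\qquad
\alpha=\max\Bigl\{\frac d{2s},\frac ds-1\Bigr\},\qquad
\beta=\max\Bigl\{\frac{s+\mu}{2s},\frac\mu s\Bigr\}.
\end{equation}
Then $\gamma=\alpha/(1+\alpha)$ and $\theta=\beta/(1+\beta)$. Since $\mu\ge d-s$, we have $\beta\ge\alpha$. We also have
\begin{equation}\label{eq:half}
\beta-\alpha\mu/d\ge1/2.
\end{equation}
Indeed, if $s\ge d/2$, then $\alpha\mu/d=\mu/(2s)$ and we use $\beta\ge(s+\mu)/(2s)$. If $s<d/2$, then $\beta\ge\mu/s$ shows that the left side is at least $\mu/d\ge1/2$.

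Let $\mathcal R=T^\gamma+T^\theta P^{1-\theta}$ and $\eps=\mathcal R/T$. We may assume $\eps\le1$. The inequalities $\mathcal R\ge T^\gamma$ and $\mathcal R\ge T^\theta P^{1-\theta}$ are equivalent to
\[
\mathcal R\ge\eps^{-\alpha},\qquad P\le\mathcal R\eps^\beta.
\]
Choose $N=\eps^{-\alpha}\in[1,N_\eps]$ and $K=\mathcal R/N\in[1,T]$. On each interval of the partition in Lemma~\ref{lem:aggregation}, the path length is at most
\[
V=P/K\le N\eps^\beta\le1.
\]
Each term in the square bracket of \eqref{eq:interval} is now at most $\eps$. By \eqref{eq:ab} and \eqref{eq:half},
\[
N^{-s/d}\le\sqrt\eps,\qquad VN^{-\bar\sigma/d}\le\eps^{\beta-\alpha\mu/d}\le\sqrt\eps.
\]
This bounds $V^2N^{-2\bar\sigma/d}$ and both terms with $x=N$. For $x=N_\eps$,
\[
\frac{N_\eps^{1-2s/d}}N=\eps^{2+\alpha-d/s}\le\eps,\qquad
\frac{VN_\eps^{1-(s+\sigma)/d}}N\le\eps^{1+\beta-(d-\sigma)/s}\le\eps.
\]
Thus each interval has an expert with expected regret $\lesssim N+\tau\eps$. Neither the partition nor the choice of these experts depends on the learner's randomness. Lemma~\ref{lem:aggregation} gives $\E\Reg\lesssim KN+T\eps=2\mathcal R$.
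\end{proof}

\begin{remark}
Only the running time requires randomization. The forecaster that predicts $\E\hat y_t$ is deterministic and, by Jensen's inequality, satisfies the same regret bound on every sequence. The rates therefore hold against adaptive adversaries as well, but we do not claim nearly linear time in that setting.
\end{remark}

\begin{remark}
A bound $Y\ge1$ on the labels need not be known. Start with the guess $1$ and rescale the labels by the current guess. Whenever a label exceeds it, restart with the smallest power of two that is large enough. There are $O(\ln2Y)$ restarts, at times determined by the data, and the rescaled comparators still satisfy \eqref{eq:class}. Theorem~\ref{thm:main} then holds with constants depending on $Y$.
\end{remark}

\subsection{The lower bound}

We use the usual construction with random labels and disjoint bumps, repeated over blocks of time.

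\begin{theorem}\label{thm:lower}
Let $R>0$ and $0\le P\le T$. For every forecaster, randomized or not and with any running time, there are a fixed data sequence and a comparator sequence satisfying \eqref{eq:class} such that
\[
\E\Reg(f_{1:T})\ge C^{-1}\bigl(T^\gamma+T^\theta P^{1-\theta}\bigr).
\]
\end{theorem}

\begin{proof}
Suppose that real numbers $K,N,\ell\ge1$ and $\eta>0$ satisfy
\begin{equation}\label{eq:lower}
KN\ell=T,\qquad \eta\le\min\{N^{-s/d},\ell^{-1/2}\},\qquad (K-1)\eta N^{\sigma/d}\le P.
\end{equation}
We first show that the regret can be forced to be at least $T\eta/(C\sqrt\ell)$. Round $K$ and $\ell$ down to integers, and $N$ down to the $d$th power of an integer. This changes each by a bounded factor and preserves both inequalities in \eqref{eq:lower}.

Divide $X$ into $N$ equal cubes. Inside each, place a rescaled copy of a fixed smooth, compactly supported bump that equals one at the center. Any signed sum of these bumps has norm at most $CN^{\rho/d}$ in a space of smoothness $\rho$. Indeed, its derivatives of order $j$ are bounded by $CN^{j/d}$, and their increments between $x$ and $x'$ by $CN^{j/d}\min\{1,N^{1/d}\|x-x'\|\}$. Insert these bounds in the definition of the norm.

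Use $K$ consecutive blocks of time. In each block, present each center $\ell$ times with independent uniform labels in $\{-1,1\}$. Within a block, let the comparator be the sum of the bumps with amplitudes $\pm c_0\eta$, where each sign is that of the sum of the corresponding $\ell$ labels. For a small constant $c_0\le1$, \eqref{eq:lower} implies \eqref{eq:class}. In any remaining rounds, keep the last comparator and present a corner of $X$ with label zero.

On a round with a random label, the learner's expected loss is at least one. A sum of $\ell$ independent signs has expected absolute value at least $\sqrt{\ell/2}$. Each pair of a block and a center thus contributes expected regret at least
\[
\sqrt2\,c_0\eta\sqrt\ell-c_0^2\eta^2\ell\ge(\sqrt2-1)c_0\eta\sqrt\ell.
\]
Summing over the $KN$ pairs, and fixing labels that do at least as well as the average, proves the claim.

Given a target $\mathcal R\le T$, put $\eps=\mathcal R/T$ and consider three choices, with $K=T/(N\ell)$:
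\[
\begin{array}{c|cccc}
 &N&\ell&\eta&K\eta N^{\sigma/d}\\ \hline
\text{(a)}&1&\eps^{-1}&\eps^{1/2}&\mathcal R\,\eps^{1/2}\\
\text{(b)}&\eps^{-d/(2s)}&\eps^{-1}&\eps^{1/2}&\mathcal R\,\eps^{(s+d-\sigma)/(2s)}\\
\text{(c)}&\eps^{-d/s}&1&\eps&\mathcal R\,\eps^{(d-\sigma)/s}
\end{array}
\]
Each satisfies the bound on $\eta$ in \eqref{eq:lower} and has $T\eta/\sqrt\ell=\mathcal R$.

Choice (b) with $\mathcal R=T^{d/(2s+d)}$ and choice (c) with $\mathcal R=T^{1-s/d}$ both have $K=1$. They give the term $T^\gamma$.

For the other term, we may assume $\mathcal R:=T^\theta P^{1-\theta}\ge T^\gamma$. In the notation \eqref{eq:ab}, we then have $\mathcal R\ge\eps^{-\alpha}$ and $P=\mathcal R\eps^\beta$. The first relation ensures $K\ge1$ for all three choices. Use (a), (b) or (c) according to the case in \eqref{eq:theta}. The last column then equals $P$, so \eqref{eq:lower} holds. The larger of the two terms is at least half of their sum.
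\end{proof}

\section{Mat\'ern kernels}

\subsection{Isotropic kernels}

\begin{corollary}\label{cor:matern}
Let $X\subset\mathbb R^d$ be compact with nonempty interior, and let $\mathcal H$ be the RKHS of a Mat\'ern kernel of order $\nu>0$ on $X$. For comparators with $\|f_t\|_{\mathcal H}\le R$ and $P_T^{\mathcal H}(f_{1:T})\le P\le T$, the minimax dynamic regret is, up to logarithmic factors,
\[
T^{\frac d{2\nu+2d}}+
\begin{cases}
T^{1/3}P^{2/3},&\nu\ge d/2,\\[1mm]
T^{\frac d{2\nu+2d}}P^{\frac{2\nu+d}{2\nu+2d}},&\nu<d/2.
\end{cases}
\]
It is attained in expectation with $\widetilde O(T)$ operations, by a forecaster that knows an upper bound on $\nu$ but not $\nu$ itself, the length scale, $R$ or $P$.
\end{corollary}

\begin{proof}
On a cube, the Mat\'ern RKHS coincides with $W_2^{\nu+d/2}$, with equivalent norms \cite[Chapter~10]{Wendland}. Enclose $X$ in a cube. Minimal-norm extension is a linear isometry from $\mathcal H$ into the RKHS on that cube, so it preserves norms and path lengths. After rescaling, apply Theorem~\ref{thm:main} with $\sigma=s=\nu+d/2$. For the lower bound, carry out the proof of Theorem~\ref{thm:lower} in a cube contained in $X$, extending the bumps by zero.
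\end{proof}

This settles the question about \eqref{eq:RK} raised in \cite{RK}. The static exponent is halved, and the exponent of $T$ in the drift term falls from above $1/2$ to below $1/2$ for every $\nu$ and $d$. Table~\ref{tab} gives an example.

\begin{table}[ht]
\centering
\caption{The Mat\'ern kernel with $\nu=3/2$ in dimension $d=3$. Logarithmic factors are omitted.}
\label{tab}
\begin{tabular}{llll}
\toprule
Forecaster&Regret&Cost per round&Guarantee\\
\midrule
KAAR \cite{ZGGR}&$T^{1/3+\eps}$, for $P=0$ only&$T^2$&deterministic\\
Discounted VAW \cite{RK}&$T^{2/3}+T^{3/4}P^{1/4}$&$T^{4/3}$&deterministic\\
Corollary~\ref{cor:matern}&$T^{1/3}+T^{1/3}P^{2/3}$&$1$, amortized&in expectation\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Tensor-product kernels}

Theorem~\ref{thm:reduction} also applies to spaces of mixed smoothness. The next result covers, for example, the kernel $\exp(-\|x-y\|_1)$, which corresponds to $\nu=1/2$.

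\begin{corollary}
Let $\mathcal H$ be the RKHS on $[0,1]^d$ of a product of $d$ univariate Mat\'ern kernels of order $\nu\ge1/2$. Under the comparator constraints of Corollary~\ref{cor:matern}, the minimax dynamic regret is
\[
T^{\frac1{2\nu+2}}+T^{1/3}P^{2/3}
\]
up to a factor $C(\ln2T)^{O(d)}$. It is attained in expectation with $CT(\ln2T)^{O(d)}$ operations.
\end{corollary}

\begin{proof}
Take $r\ge\nu+1/2$ and the univariate features $\psi_i^{[0,1]}$, $0\le i\le J$. By \eqref{eq:BH} and \eqref{eq:interp}, the coefficient map of level $i$ has norm at most $Cm_i^{-\nu}$ on the univariate RKHS. Form all $(J+1)^d$ tensor products of these feature maps. The space $\mathcal H$ is a Hilbert tensor product, so dimensions and operator norms multiply. Each product level of dimension $m$ thus has a coefficient map of norm at most $Cm^{-\nu}$. Replacing the factors of an evaluation functional by their interpolants, one at a time, shows that the expansion of $f$ has uniform error at most $C2^{-J\nu}\|f\|_{\mathcal H}$.

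On a time interval of length $\tau$ with path length at most $V\le1$, we have $R_i\le C$, $m_iP_i^2\le CV^2$ and $E_i\le Cm_i^{-2\nu}$. For each power of two $M\le\tau^{1/3}$, Theorem~\ref{thm:reduction} gives an expert whose expected regret is at most
\[
M+\tau V^2M^{-2}+\tau M^{-1-2\nu}
\]
up to logarithmic factors. Choose $M$ by rounding down $\max\{(\tau V^2)^{1/3},\tau^{1/(2\nu+2)}\}\le\tau^{1/3}$. Lemma~\ref{lem:aggregation} with $K=\max\{1,P\}$ gives the total $T^{1/3}P^{2/3}+K(T/K)^{1/(2\nu+2)}$. For $P\ge1$ the second term is at most the first. The lower bound follows from the case $d=1$ of Corollary~\ref{cor:matern}, applied to functions of the first coordinate.
\end{proof}

\section{Conclusion}

We determined the minimax dynamic regret, up to logarithmic factors, for Sobolev and H\"older comparators whose drift is measured in a norm of equal or lower smoothness. One forecaster attains all these rates in nearly linear time. For Mat\'ern kernels it improves both terms of the bound in \cite{RK} to their optimal order while spending polylogarithmic amortized time per round.

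The result concerns the dependence on $T$ and $P$. We have not optimized the powers of $\ln T$ or the dependence on the radius $R$, and the cost per round is exponential in $d$. The main remaining question is whether nearly linear time is possible for a deterministic forecaster, or against an adversary who reacts to the predictions. Such an adversary could learn the sketch during a window, and then the proof of Lemma~\ref{lem:event} would no longer apply.

\end{document}
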